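# When the Optimal Composition Theorem Holds for Computational Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murtagh and Vadhan (TCC'16) determined the exact privacy of a composition of $k$ mechanisms with parameters $(\epsilon_1,\delta_1),\ldots,(\epsilon_k,\delta_k)$. We ask whether their bound survives when the mechanisms are interactive, are queried concurrently, and are private only against efficient adversaries. We work with polynomial-size circuits and allow polynomially many mechanisms and rounds.

First, with no complexity assumption, we prove the bound for mechanisms that keep no secret state between answers. It holds up to an arbitrarily small constant slack, provided that the $\delta_i$ are negligible and the advanced composition bound is $O(1)$.

Second, we consider arbitrary efficient mechanisms, with all $\epsilon$'s at most logarithmic in the security parameter. Here the bound holds up to a factor $1+\eta$ in $\delta$, for every constant $\eta>0$, if and only if infinitely-often one-way functions do not exist. If they exist, it fails by a factor arbitrarily close to $2$, even for inverse-polynomial $\delta$.

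## 1 Introduction

Differential privacy [DMNS06] limits how well an analyst can tell apart two databases that differ in one row. We fix such a pair and let a bit $b$ specify which database is used. An *interactive mechanism* $M(b)$ answers a sequence of queries and may keep state between them. When a mechanism relies on cryptography, its privacy is usually guaranteed only against efficient analysts.

Throughout, $\kappa$ is a security parameter and *efficient* means computed by circuits of size $\mathrm{poly}(\kappa)$. All mechanisms are efficient. Privacy parameters may depend on $\kappa$ unless they are called constant.

**Definition 1.1** (Computational Differential Privacy [BNO08, MPRV09]). A mechanism $M$ is *$(\epsilon,\delta)$-CDP* if for every efficient analyst $A$ and both $b\in\{0,1\}$,
$$\Pr[A\text{ accepts }M(b)]\le e^{\epsilon}\Pr[A\text{ accepts }M(1-b)]+\delta+\mathrm{negl}(\kappa).$$
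It is *$(\epsilon,\delta)$-DP* if this holds for all analysts and without the negligible term.

The *concurrent composition* of $M_1,\ldots,M_k$ runs them on the same bit with independent coins, and lets the analyst interleave its queries to them. For DP, the cost of composition is known exactly. Let $R_i(\cdot\mid b)$ be randomized response, which outputs $b$ with probability $e^{\epsilon_i}/(1+e^{\epsilon_i})$ and $1-b$ otherwise. For $x,z\in\{0,1\}^k$, put $R(z\mid x)=\prod_iR_i(z_i\mid x_i)$.

**Theorem 1.2** (Optimal Composition). *The least $\delta_g$ for which every concurrent composition of $(\epsilon_i,\delta_i)$-DP mechanisms is $(\epsilon_g,\delta_g)$-DP equals*
$$\delta_{\rm opt}(\epsilon_g)=1-\prod_{i=1}^k(1-\delta_i)\cdot\sum_{z\in\{0,1\}^k}\min\left\{R(z\mid 0^k),\ e^{\epsilon_g}R(z\mid 1^k)\right\}.$$

For noninteractive mechanisms, this was proved by Kairouz, Oh, and Viswanath [KOV15] with equal parameters and by Murtagh and Vadhan [MV16] in general. The concurrent version is due to Vadhan and Wang [VW21] when all $\delta_i=0$, and to Lyu [Lyu22] and Vadhan and Zhang [VZ23] otherwise. As in [MV16], we write $\mathrm{OptComp}((\epsilon_1,\delta_1),\ldots,(\epsilon_k,\delta_k),\delta_g)$ for the least $\epsilon_g\ge0$ with $\delta_{\rm opt}(\epsilon_g)\le\delta_g$.

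These proofs express each mechanism as a post-processing of a variant of randomized response. The post-processing is inefficient, and for a CDP mechanism it need not exist. For noninteractive mechanisms with $\delta_i=0$, the dense model theorem and a hybrid argument repair the proof [MPRV09, RTTV08].

With interaction the hybrid argument breaks down, because the reduction would have to run inefficient simulators on queries it cannot foresee. Moreover, the analyst can relay messages between mechanisms. This turns the composition into a multiparty protocol, where cryptography is known to overcome limits of DP [BNO08, MMPRTV10]. We want to know when Theorem 1.2 can still be used.

### 1.1 Our Results

Let $k\le\mathrm{poly}(\kappa)$. We single out two classes of mechanisms.

**Definition 1.3.** A mechanism has *public state* if each answer is efficiently computed from $b$, the conversation so far, and fresh coins. It is *explicit* if, moreover, the probability that the next bit of its answer is $1$ is efficiently computable from $b$ and everything sent so far.

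A public-state mechanism may use arbitrary cryptography within an answer. It may also rely on the analyst's limitations, for example by checking a public-coin argument that a query has low sensitivity. We assume privacy only for its interaction as a whole. Our first result needs no complexity assumption.

**Theorem 1.4.** *Let each $M_i$ have public state and be $(\epsilon_i,\delta_i)$-CDP with $\epsilon_i>0$. Let $\delta_g\in(0,1/2]$, and suppose that*
$$\Lambda=\sqrt{\ln(1/\delta_g)\textstyle\sum_i\epsilon_i^2}$$
*is bounded by a constant. Then for every constant $\eta>0$, the concurrent composition is*
$$\Big(\mathrm{OptComp}((\epsilon_1,0),\ldots,(\epsilon_k,0),\delta_g)+\eta\Lambda,\ \ (1+\eta)\delta_g+C\textstyle\sum_i\delta_i\Big)\text{-CDP},$$
*where $C$ depends only on $\eta$ and the bound on $\Lambda$.*

The condition on $\Lambda$ says that the advanced composition bound [DRV10] is $O(1)$. In the standard form of CDP the $\delta_i$ are negligible. Theorem 1.4 is then optimal apart from $\eta$, since randomized response has public state.

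Our second result also gives the optimal dependence on the $\delta_i$.

**Theorem 1.5.** *Let each $M_i$ be $(\epsilon_i,\delta_i)$-CDP, where $\max_i\epsilon_i$ and $\epsilon_g$ are $O(\log\kappa)$. Suppose that the mechanisms are explicit, or that infinitely-often one-way functions do not exist. Then for every constant $\eta>0$, the concurrent composition is $(\epsilon_g,(1+\eta)\delta_{\rm opt}(\epsilon_g))$-CDP.*

For general mechanisms the complexity assumption is necessary, even when $\delta_{\rm opt}$ is small.

**Theorem 1.6.** *Suppose that infinitely-often one-way functions exist. For every constant $\eta\in(0,1)$ and integer $d\ge1$, there are a constant $\epsilon_g$ and $k=\kappa$ mechanisms, each $(\epsilon,\delta)$-CDP with $\epsilon=\Theta(1/\kappa)$, such that $\delta_{\rm opt}(\epsilon_g)=\Theta(\kappa^{-d})$ and the concurrent composition is not $(\epsilon_g,(2-\eta)\delta_{\rm opt}(\epsilon_g))$-CDP.*

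**Corollary 1.7.** *Fix a constant $1<c<2$. Infinitely-often one-way functions do not exist if and only if every concurrent composition of CDP mechanisms with $\max_i\epsilon_i,\epsilon_g=O(\log\kappa)$ is $(\epsilon_g,c\,\delta_{\rm opt}(\epsilon_g))$-CDP.*

The case $k=2$, $\epsilon_1=\epsilon_2=0$ of Theorem 1.5 already contains a theorem of Berman, Haitner, and Tentes [BHT18], in its nonuniform, infinitely-often form: weak coin flipping of any nontrivial constant bias implies one-way functions. To see this, let two mechanisms flip a coin and let the loser reveal $b$. If no efficient cheater wins with probability above a constant $\delta<1$, each mechanism is $(0,\delta)$-CDP. Their composition always reveals $b$, whereas $\delta_{\rm opt}=1-(1-\delta)^2<1$.

**Techniques and Related Work.** To prove Theorem 1.4, we give each mechanism its own input bit $x_i$. We simulate the analyst's acceptance probability by randomized response only *locally*, at one point $x\in\{0,1\}^k$ and its $k$ neighbors. All mechanisms can then be handled in parallel, with no chain of $k$ nested reductions. A differential inequality shows that these local simulations suffice for the optimal bound.

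Conditioning on acceptance and dividing the relative entropy among the players is an idea from parallel repetition of public-coin arguments [HPWP10, CP15]. Secret state is an obstacle there too [BIN97].

Theorem 1.5 uses a recursive biased-continuation attack with pruning, as in [HO14, BHT18]. We view the recursion as a Blahut–Arimoto iteration [Bla72, Ari72] and average its dual solutions. This gives small *relative* error after constantly many steps, which is what allows $k$ to grow and $\delta_i$ to vanish. We combine it with an error-tolerant version of Lyu's decomposition [Lyu22].

Earlier work derives one-way functions, key agreement, or oblivious transfer from *accurate* two-party CDP protocols [GMPS13, HNOSS20, HMSTY25]. We know of no earlier transfer of the optimal composition bound to interactive CDP.

**Scope.** Our reductions are nonuniform, and the exponents of their running times depend on $\eta$. We do not obtain $\eta=1/\mathrm{poly}(\kappa)$, and we do not determine the best $C$ in Theorem 1.4.

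## 2 Technical Preliminaries

We write $y_+=\max\{y,0\}$, and $x^{(i)}$ for $x$ with its $i$th bit flipped. We always have $e^{\epsilon_i}\le\mathrm{poly}(\kappa)$.

The mechanisms share a polynomial size bound, and "each $M_i$ is CDP" means that Definition 1.1 holds along every sequence of indices $i(\kappa)$. Statements proved along every sequence $i(\kappa),x(\kappa)$ therefore hold for all $i,x$ simultaneously once $\kappa$ is large. We assume that $\kappa$ is large.

**The Transcript Tree.** By averaging, we may fix the coins of the analyst attacking the composition. The possible sequences of answers form a tree of polynomial depth, in which we keep nodes of probability zero. Each internal node is *owned* by the mechanism that speaks next.

A *strategy* for $i$ assigns a distribution on children to each node owned by $i$. We identify it with the function $s(v)$ that multiplies the probabilities of $i$'s moves on the path to $v$. Thus $s\ge0$ and $s(\mathrm{root})=1$. At a node of $i$, the value of $s$ is the sum of its values at the children. At any other node, every child inherits the value. An *environment* for $i$ is defined in the same way on the nodes not owned by $i$.

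Let $\alpha_i^b$ be the strategy of $M_i(b)$. When $M_i$ has input $x_i$, the final leaf $\tau$ has distribution
$$P_x(\tau)=\prod_i\alpha_i^{x_i}(\tau).$$

An *$i$-martingale* is a function on nodes that changes only at moves of $i$, and whose change at each such move has mean zero under a given strategy of $i$. A product of $i$-martingales for distinct $i$ is a martingale, because only one factor changes at each step.

**Efficient Approximation.** A function on nodes or leaves is *estimable* if it is polynomially bounded and, for every polynomial $p$, some efficient circuit computes it to within $1/p$ everywhere. A strategy or environment is *samplable* if, for every $p$, some efficient circuit samples its move at every node to within statistical distance $1/p$. The strategies of public-state mechanisms are samplable.

Estimability is preserved by polynomial-length sums and by efficiently computable functions with polynomial Lipschitz constants.

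**Fact 2.1.** *Let $s_1,\ldots,s_k$ be samplable strategies and let $f$ be an estimable function on leaves.*

1. *The function $u(v)=\mathbb E[f\mid v]$, defined by running the strategies from $v$, is estimable.*
2. *Suppose that $f\ge1/\mathrm{poly}(\kappa)$. Let $a_i(v)$ be the product of $u(\mathrm{child})/u(\mathrm{parent})$ over the moves of $i$ on the path to $v$. Then $s_ia_i$ is a samplable strategy, $\ln a_i$ is estimable, and $f=\mathbb E[f]\prod_ia_i$ at every leaf.*

*Proof.* For (1), average over polynomially many random continuations. By Hoeffding's inequality and a union bound, one choice of coins works for all nodes. For (2), sample a move from $s_i$ and keep it with probability proportional to its $u$-value. The product formula telescopes. ∎

**Fact 2.2.** *If $M_i$ is $(\epsilon_i,\delta_i)$-CDP, $\pi$ is a samplable environment, and $t$ is estimable with values in $[0,1]$, then*
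$$\sum_\tau\left(\alpha_i^b-e^{\epsilon_i}\alpha_i^{1-b}\right)\pi\,t\le\delta_i+\mathrm{negl}(\kappa).$$

*Proof.* Attack $M_i$ by running the fixed analyst, generating the other answers from $\pi$, and accepting with probability $t$. For every polynomial $p$, this can be implemented efficiently with error $1/p$. ∎

**One-Way Functions.** An efficient function is *infinitely-often one-way* if, on some infinite set of $\kappa$, every efficient circuit family inverts it with negligible probability. We use two standard results, whose reductions work at each security parameter separately.

**Fact 2.3** ([IL89]). *Suppose that no such function exists. Then for every efficient $G$ and polynomial $p$, there is an efficient randomized $\mathrm{Inv}$ such that $(U,G(U))$ and $(\mathrm{Inv}(G(U)),G(U))$ are within statistical distance $1/p$ for all large $\kappa$. Here $U$ is uniform.*

**Fact 2.4** ([HILL99, Nao91]). *If such a function exists, then on the same set of $\kappa$ there is a statistically binding, computationally hiding commitment scheme.*

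## 3 Composition with Public State

In this section the mechanisms have public state, $0<\epsilon_i=O(1)$, and $\delta_i\ge1/\mathrm{poly}(\kappa)$. The last condition lets us absorb negligible terms, and we remove it at the end. Implied constants do not depend on this polynomial.

Theorem 1.4 follows from three lemmas. The first supplies a substitute for the likelihood ratio of one mechanism.

**Lemma 3.1.** *Fix constants $K,\eta>0$. Let $Q$ and $Q'$ be the leaf distributions of $M_i(b)$ and $M_i(1-b)$ in the same samplable environment. For every estimable $\xi$ with $|\xi|\le K$, there is an $i$-martingale $\ell$ under $\alpha_i^b$, starting at $1$ and taking values in $[e^{-\epsilon_i},e^{\epsilon_i}]$, such that*
$$\left|\mathbb E_Q[\ell\xi]-\mathbb E_{Q'}[\xi]\right|\le\eta\,\epsilon_i\sqrt{\mathrm{Var}_Q(\xi)}+O(\delta_i).$$

The second combines these martingales into a local simulation.

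**Definition 3.2.** A function $F:\{0,1\}^k\to(0,1]$ is *$(c,d)$-locally simulable* if for every $x$ there is $\phi_x:\{0,1\}^k\to[0,1]$ such that $\Phi_x(y)=\sum_z\phi_x(z)R(z\mid y)$ satisfies
$$\Phi_x(x)=F(x)\qquad\text{and}\qquad\sum_i\left|\Phi_x(x^{(i)})-F(x^{(i)})\right|\le cF(x)+d.$$

**Lemma 3.3.** *Let $f$ be estimable with values in $[\beta,1]$, where $\beta\ge1/\mathrm{poly}(\kappa)$. For every constant $\eta>0$, the function $F(x)=\mathbb E_{P_x}[f]$ is $(c,d)$-locally simulable with*
$$c=\eta\sqrt{\ln(1/\beta)\textstyle\sum_i\epsilon_i^2},\qquad d=O\left(\textstyle\sum_i\delta_i\right).$$

The third lemma, which involves no computation, passes from local simulation to the global bound.

**Lemma 3.4.** *Let $\epsilon_g=\mathrm{OptComp}((\epsilon_1,0),\ldots,(\epsilon_k,0),\delta_g)$. Every $(c,d)$-locally simulable $F$ satisfies*
$$F(0^k)\le e^c\left(1+\frac d{F(1^k)}\right)\left(e^{\epsilon_g}F(1^k)+\delta_g\right).$$

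*Proof of Lemma 3.1.* Write $\epsilon,\delta$ for $\epsilon_i,\delta_i$. It suffices to prove the lower bound on $\mathbb E_Q[\ell\xi]$. Applying it to $-\xi$ gives a martingale meeting the upper bound, and some convex combination of the two meets both.

Norms and inner products are in $L^2(Q)$. Put
$$w=e^\epsilon-e^{-\epsilon},\qquad J=\left[-\frac1{1+e^\epsilon},\frac{e^\epsilon}{1+e^\epsilon}\right],\qquad h(y)=\max_{r\in J}ry.$$
Then $J$ has length $1$, the function $h$ is $1$-Lipschitz, and $1+wJ=[e^{-\epsilon},e^\epsilon]$. If $y$ is estimable and $|y|=O(1)$, then Fact 2.2, applied to the positive and negative parts of $y$, gives
$$\mathbb E_{Q'}[y]-\mathbb E_Q[y]\le w\,\mathbb E_Q[h(y)]+O(\delta).\tag{1}$$

For a function $r$ on leaves, let $r_t$ be its conditional expectation under $Q$ after $t$ moves, defined at every node as in Fact 2.1. Set
$$\Pi r=r_0+\sum_{t:\ \text{move }t\text{ is not by }i}(r_t-r_{t-1}).$$
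Martingale differences are orthogonal, so $\Pi$ is an orthogonal projection. It preserves estimability. The process $(r-\Pi r)_t$ is an $i$-martingale starting at $0$.

**Step 1: Optimization.** Let $y_0=\xi-\mathbb E_Q[\xi]$ and $s=\|y_0\|+\delta$, and let $L$ be a large constant integer. We run projected gradient ascent on
$$\Psi(r)=\langle r,y_0\rangle-\tfrac12Ls\|\Pi r\|^2$$
over functions with values in $J$, starting from $r=0$. The gradient is $y=y_0-Ls\,\Pi r$. The next iterate $r^+$ is $r+y/(Ls)$, clipped pointwise to $J$. Any constant number of steps yields estimable functions.

By the definition of clipping, at each leaf we have
$$\left(y-Ls(r^+-r)\right)(r'-r^+)\le0\quad\text{for all }r'\in J.\tag{2}$$
Taking $r'=r$ and expanding $\Psi$ gives $\Psi(r^+)\ge\Psi(r)+\frac12Ls\|r^+-r\|^2$. Since $\Psi(0)=0$ and $\Psi\le s$, one of the first $18L^3$ iterates has $\|r^+-r\|\le1/(3L^2)$. Fix that iterate and let $g=\Pi r$. From $\Psi(r)\ge0$ we get $\|g\|^2\le2/L$.

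Now choose $r'$ in (2) to maximize $r'y$. Using $\|y\|\le2Ls$, we obtain
$$\mathbb E_Q[h(y)]\le\langle r,y\rangle+3Ls\|r^+-r\|\le\langle r,y_0\rangle-Ls\|g\|^2+s/L.\tag{3}$$

**Step 2: Using privacy.** Stop the martingale $g_t$ when a fixed efficient estimate of $|g_t|$, accurate to within $1$, first exceeds $2$. Call the result $\hat g$. It is estimable, and $|\hat g|\le4$ because $|g_0|$ and all increments are at most $1$. By Doob's inequality, stopping has $Q$-probability at most $\|g\|^2$. Since $\|g-\hat g\|\le\|g\|$, Cauchy–Schwarz gives $\mathbb E_Q|g-\hat g|\le\|g\|^2$.

The martingale $g_t$ changes only at moves of the environment, which $Q$ and $Q'$ share. Hence $\mathbb E_{Q'}[\hat g]=\mathbb E_Q[\hat g]$. Applying (1) to $y_0-Ls\hat g$ and then using (3) gives
$$\mathbb E_{Q'}[\xi]-\mathbb E_Q[\xi]\le w\left(\langle r,y_0\rangle+s/L\right)+O(\delta).\tag{4}$$

**Step 3: Rounding.** Let $\gamma=L^{-1/4}$. Let $Z$ be the $i$-martingale $r_t-g_t$, stopped when $|g_t|>\gamma$ for the first time. Stopping occurs at time $0$ or at a move of the environment, and such a move does not change $r_t-g_t$. So $Z$ is always within $\gamma$ of $J$.

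Stopping has probability at most $\|g\|^2/\gamma^2\le2\gamma^2$. We have $|r-Z|\le2$ if it occurs and $|r-Z|\le\gamma$ otherwise. Thus $\|r-Z\|\le4\gamma$.

The martingale $Z'=Z/(1+(1+e^\epsilon)\gamma)$ takes values in $J$, and $\|r-Z'\|\le(5+e^\epsilon)\gamma$. Set $\ell=1+wZ'$. By (4),
$$\mathbb E_Q[\ell\xi]=\mathbb E_Q[\xi]+w\langle Z',y_0\rangle\ge\mathbb E_{Q'}[\xi]-(6+e^\epsilon)\gamma ws-O(\delta).$$
Since $w=O(\epsilon)$, a large enough constant $L$ completes the proof. ∎

*Proof of Lemma 3.3.* Fix $x$ and factor $f=F(x)\prod_ia_i$ under $P_x$, using Fact 2.1. Let $Q_i$ and $Q_i'$ be the leaf distributions of $M_i(x_i)$ and $M_i(1-x_i)$ in the samplable environment $\prod_{j\ne i}\alpha_j^{x_j}a_j$. Then
$$fP_x=F(x)\,a_iQ_i,\qquad fP_{x^{(i)}}=F(x)\,a_iQ_i'.\tag{5}$$

Let $H(a)=a\ln a-a+1$ and $D_i=\mathbb E_{Q_i}[H(a_i)]\ge0$. For the distribution $\nu=fP_x/F(x)$, equation (5) gives $D_i=\mathbb E_\nu[\ln a_i]$. Hence
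$$\sum_iD_i=\mathbb E_\nu\left[\ln\frac f{F(x)}\right]\le\ln(1/\beta).\tag{6}$$

For a large constant $K$, define the estimable functions
$$\xi_i=\min\{a_i,K\},\qquad f_i=f\cdot(1-K/a_i)_+.$$
Since $H''(a)=1/a$ and $H'(K)=\ln K$, we have both $H(a)\ge(\min\{a,K\}-1)^2/(2K)$ and $H(a)\ge(a-K)_+\ln K$. Therefore $\mathrm{Var}_{Q_i}(\xi_i)\le2KD_i$, and
$$\frac{\mathbb E_{P_x}[f_i]}{F(x)}=\mathbb E_{Q_i}[(a_i-K)_+]\le\min\left\{1,\frac{D_i}{\ln K}\right\}\le\sqrt{\frac{D_i}{\ln K}}.$$

Apply Lemma 3.1 to $Q_i,Q_i',\xi_i$ with accuracy $\eta'$ to obtain $\ell_i$. By (5),
$$\mathbb E_{P_x}[f\ell_i]-F(x^{(i)})=F(x)\left(\mathbb E_{Q_i}[\xi_i\ell_i]-\mathbb E_{Q_i'}[\xi_i]\right)+\left(\mathbb E_{P_x}[f_i\ell_i]-\mathbb E_{P_{x^{(i)}}}[f_i]\right).$$
By Fact 2.2 and the range of $\ell_i$, the last difference is at most $2(e^{\epsilon_i}-1)\mathbb E_{P_x}[f_i]+O(\delta_i)$ in absolute value. Choosing first $K$ large and then $\eta'$ small, we get
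$$\left|\mathbb E_{P_x}[f\ell_i]-F(x^{(i)})\right|\le\eta\,\epsilon_i\sqrt{D_i}\,F(x)+O(\delta_i).\tag{7}$$

It remains to construct $\phi_x$. The ratio $\lambda_i(z_i)=R_i(z_i\mid1-x_i)/R_i(z_i\mid x_i)$ takes the two values $e^{\pm\epsilon_i}$. Draw $\tau\sim P_x$, and then draw bits $z_i$ independently so that $\mathbb E[\lambda_i(z_i)\mid\tau]=\ell_i(\tau)$.

The probability of each value of $z_i$ is an affine function of $\ell_i$, equal to $R_i(z_i\mid x_i)$ at $\ell_i=1$. The product of these affine functions is a martingale, so $z\sim R(\cdot\mid x)$. Let $\phi_x(z)=\mathbb E[f(\tau)\mid z]$. Then $\Phi_x(x)=F(x)$ and $\Phi_x(x^{(i)})=\mathbb E_{P_x}[f\ell_i]$. Summing (7) and applying Cauchy–Schwarz with (6) proves the lemma. ∎

*Proof of Lemma 3.4.* Rename the bits $0,1$ as $+1,-1$, and let $t_i=\tanh(\epsilon_i/2)$. For $\theta\in[-1,1]$, draw independent $x_i$ with means
$$m_i(\theta)=\tanh(\theta\epsilon_i/2)/t_i,$$
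and then draw $z\sim R(\cdot\mid x)$. The law $R_\theta$ of $z$ is proportional to $\exp(\frac\theta2\sum_i\epsilon_iz_i)$, and
$$S_\theta(z):=\frac{\partial}{\partial\theta}\ln R_\theta(z)=\sum_i\frac{\epsilon_i}2(z_i-t_im_i).$$
Let $G(\theta)=\mathbb E[F(x)]$. Then $G(1)$ and $G(-1)$ are the two values that we must compare. Define
$$I_\theta(u)=\max\left\{\mathbb E_{R_\theta}[\phi S_\theta]:\ 0\le\phi\le1,\ \mathbb E_{R_\theta}[\phi]=u\right\}.$$
This function is nonnegative and concave, with $I_\theta(0)=0$. So $I_\theta(u)/u$ is nonincreasing.

Let $\partial_iF$ be half the difference between the values of $F$ at $x_i=+1$ and at $x_i=-1$. Then
$$G'(\theta)=\sum_im_i'(\theta)\,\mathbb E[\partial_iF],\qquad m_i'(\theta)=\frac{\epsilon_i}2\cdot\frac{1-t_i^2m_i^2}{t_i}.$$
On the other hand, splitting $z_i-t_im_i=(z_i-t_ix_i)+t_i(x_i-m_i)$ and using $\Phi_x(x)=F(x)$ gives
$$\mathbb E[\phi_x(z)S_\theta(z)]=\sum_i\frac{\epsilon_i}2\left(\frac{1-t_i^2}{t_i}\,\mathbb E[(\partial_i\Phi_x)(x)]+t_i(1-m_i^2)\,\mathbb E[\partial_iF]\right).$$
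If $(\partial_i\Phi_x)(x)$ is replaced by $\partial_iF(x)$, the right side becomes exactly $G'(\theta)$. These two quantities differ by $\frac12|\Phi_x(x^{(i)})-F(x^{(i)})|$, and their coefficient is $\epsilon_i/\sinh\epsilon_i\le1$. The test $\mathbb E[\phi_x(z)\mid z]$ has mean $G(\theta)$, so
$$G'(\theta)\le I_\theta(G(\theta))+\tfrac12\left(cG(\theta)+d\right).\tag{8}$$

Let $\phi^*$ be a randomized threshold test that accepts large values of $\sum_i\epsilon_iz_i$ and has mean $G(-1)$ under $R_{-1}$. Put $Y(\theta)=\mathbb E_{R_\theta}[\phi^*]$. By the Neyman–Pearson lemma, $\phi^*$ attains $I_\theta(Y(\theta))$ for every $\theta$ at once. Thus $Y'=I_\theta(Y)\ge0$.

Let $\rho=G/Y$, so that $\rho(-1)=1$. Whenever $\rho\ge1$, inequality (8) gives
$$\rho'\le\rho\left(\frac{I_\theta(G)}G-\frac{I_\theta(Y)}Y\right)+\frac{c\rho}2+\frac d{2Y}\le\frac{c\rho}2+\frac d{2G(-1)}.$$
If $\rho(1)>1$, integrate from the last time at which $\rho=1$. In either case, $\rho(1)\le e^c(1+d/G(-1))$. Finally, $Y(1)\le e^{\epsilon_g}G(-1)+\delta_g$ by the definition of $\epsilon_g$. ∎

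*Proof of Theorem 1.4.* Assume first that $\delta_g$ and all $\delta_i$ are at least $1/\mathrm{poly}(\kappa)$. Let $\epsilon_g$ be as in Lemma 3.4. We have $\sum_i\epsilon_i^2\le\Lambda^2/\ln2$, and Hoeffding's inequality gives $\epsilon_g\le\frac12\sum_i\epsilon_i^2+\sqrt2\Lambda=O(1)$.

Let $p_b$ be the analyst's acceptance probability on input $b$. For a small constant $\eta'$, let $\beta=\eta'\delta_g$. Let $f$ equal $1$ on accepting leaves and $\beta$ elsewhere. Then $p_0\le F(0^k)$ and $\beta\le F(1^k)\le p_1+\beta$. Lemmas 3.3 and 3.4, with accuracy $\eta'$, give
$$p_0\le e^{\epsilon_g+c}p_1+e^c(1+\eta'e^{\epsilon_g})\delta_g+e^c\left(e^{\epsilon_g}+1/\eta'\right)d,$$
where $c\le\eta'\sqrt{1+\log_2(1/\eta')}\,\Lambda$ and $d=O(\sum_i\delta_i)$. For small enough $\eta'$ this is the required bound. The bound with $p_0,p_1$ exchanged is symmetric.

In general, replace each of $\delta_g,\delta_1,\ldots,\delta_k$ by its maximum with $1/p$. This does not increase $\epsilon_g$ or $\Lambda$, and it adds $O(k/p)$ to the bound. Since the polynomial $p$ is arbitrary, the excess is negligible. ∎

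## 4 Composition without One-Way Functions

We now work under the hypotheses of Theorem 1.5. We refine the transcript tree so that each move is a single bit. For any system of strategies $\alpha_i^b$, define the *privacy excess*
$$\psi_i^b=\left(\alpha_i^b-e^{\epsilon_i}\alpha_i^{1-b}\right)_+.$$
If $\psi_i^b\le\delta s$ at all leaves for some strategy $s$, then the total excess is at most $\delta$ in every environment, efficient or not. We will obtain such an inequality outside a small set of leaves.

**Definition 4.1.** A *$(\delta,\rho)$-certificate* for $(i,b)$ consists of a strategy $s$ for $i$ and a set $B$ of leaves such that $\psi_i^b\le\delta s$ at all leaves outside $B$, and
$$\sum_{\tau\in B}\psi_i^b(\tau)\prod_{j\ne i}\alpha_j^0(\tau)\le\rho.$$

There are again three lemmas. The first makes the mechanisms explicit, the second finds certificates, and the third composes them. Let $X$ consist of $0^k$, $1^k$, and the $k$ neighbors of $0^k$.

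**Lemma 4.2.** *For every polynomial $p$ there are strategies $\tilde\alpha_i^b$, with positive and efficiently computable move probabilities, that have the following property. For every $x\in X$, replacing any subset of the $\alpha_i^{x_i}$ by $\tilde\alpha_i^{x_i}$ changes $P_x$ by at most $1/p$ in statistical distance.*

**Lemma 4.3.** *Let $\eta\in(0,1]$ be constant and let all $\delta_i\ge1/\mathrm{poly}(\kappa)$. If $p$ is a large enough polynomial, then in the system $\tilde\alpha$ every $(i,b)$ has a $((1+\eta)\delta_i,\eta\delta_i)$-certificate.*

**Lemma 4.4.** *In any system of strategies, suppose that every $(i,b)$ has a $(\delta_i,\rho_i)$-certificate with $\delta_i<1$. Then every set $A$ of leaves satisfies*
$$P_{0^k}(A)\le e^{\epsilon_g}P_{1^k}(A)+\delta_{\rm opt}(\epsilon_g)+5\sum_i\rho_i.$$

*Proof of Lemma 4.2.* For explicit mechanisms, perturb the move probabilities negligibly to make them positive.

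Otherwise, let $G$ choose a random $x\in X$, index $i$, and time $t$. It runs the composition on $x$ and outputs $(i,x_i,v)$, where $v$ is the node reached at time $t$. Suppose that $v$ is owned by $i$. In a random preimage of $(i,b,v)$, the next bit is distributed as the move of $\alpha_i^b$ at $v$, whatever the other inputs are.

Apply Fact 2.3 with error $1/p'$. Define the move of $\tilde\alpha_i^b$ at $v$ by estimating, to within $1/p'$, the distribution of the next bit in $\mathrm{Inv}(i,b,v)$. As in Fact 2.1, this can be done with fixed coins, and we keep both probabilities positive.

Each triple $(x,i,t)$ has inverse-polynomial probability. So under each $P_x$, the expected sum along the path of the statistical distances between true and approximate moves is at most $\mathrm{poly}(\kappa)/p'$. Couple the true and modified executions move by move, and take $p'$ large. ∎

*Proof of Lemma 4.3.* Fix $i,b$, and write $\epsilon,\delta$ for $\epsilon_i,\delta_i$. Put
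$$m=\tfrac12(\tilde\alpha_i^0+\tilde\alpha_i^1),\qquad\pi=\prod_{j\ne i}\tilde\alpha_j^0,\qquad g=\psi_i^b/m.$$
Expectations are under the leaf distribution $m\pi$. Both $m$ and $\pi$ are samplable, and $g\in[0,2]$ is estimable. Let
$$\theta=\eta/10,\qquad\zeta=\theta\delta,\qquad\bar\delta=\delta+3\zeta,\qquad f_0=g+\zeta.$$

**Claim 4.5.** *Fix a constant $C_0$ and let $p$ be large enough. If $\pi a'$ is a samplable environment, $t\in[0,1]$ is estimable, and $a't\le C_0$, then $\mathbb E[a'tf_0]\le\bar\delta$.*

*Proof of Claim.* The function $\chi=\min\{1,g/\zeta\}$ is estimable, vanishes where $g=0$, and satisfies $f_0\le g\chi+2\zeta$. Since $\mathbb E[a']=1$,
$$\mathbb E[a'tf_0]\le2\zeta+\sum_\tau\left(\tilde\alpha_i^b-e^\epsilon\tilde\alpha_i^{1-b}\right)\pi\,a't\chi.$$
By Lemma 4.2, the distributions $\tilde\alpha_i^{b'}\pi$ and $\alpha_i^{b'}\pi$ are within $2/p$ for both values of $b'$. So replacing $\tilde\alpha_i$ by $\alpha_i$ changes the sum by at most $2C_0(1+e^\epsilon)/p\le\zeta/2$. After this replacement, Fact 2.2 bounds the sum by $\delta+\mathrm{negl}(\kappa)$. ∎

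We define $f_1,\ldots,f_n$ recursively, for a constant $n$. Given $f_j$, use Fact 2.1 to factor
$$f_j=\mathbb E[f_j]\,a_ja_j',$$
where $ma_j$ is a strategy for $i$ and $\pi a_j'$ is a samplable environment. Set
$$w_j=\min\left\{\frac{f_0}{\bar\delta a_j},\frac1\theta\right\},\qquad f_{j+1}=f_j\cdot(\theta+w_j).$$
By induction, $f_j$ is estimable and $\theta^j\le f_j/f_0\le(\theta+1/\theta)^j$. In particular, Fact 2.1 applies at each step.

For the estimable function $t_j=\min\{1,\bar\delta a_j/(\theta f_0)\}$, we have
$$f_jw_j=\frac{\mathbb E[f_j]}{\bar\delta}\,a_j't_jf_0,\qquad a_j't_j\le\frac{\bar\delta f_j}{\theta f_0\,\mathbb E[f_j]}.$$
Since $\mathbb E[f_j]\ge\theta^j\zeta$, the last expression is bounded by a constant depending only on $\theta$ and $n$. Claim 4.5 therefore gives $\mathbb E[f_jw_j]\le\mathbb E[f_j]$. With $a'=t=1$ it also gives $\mathbb E[f_0]\le\bar\delta$. Hence
$$\mathbb E\Big[f_0\prod_{j<n}w_j\Big]\le\mathbb E[f_n]\le(1+\theta)^n\bar\delta.\tag{9}$$

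Let $\bar a=\frac1n\sum_{j<n}a_j$. The function $s=m\bar a$ is an average of strategies, so it is a strategy. Let $B=\{f_0>(1+\eta)\delta\bar a\}$. Outside $B$ we have $\psi_i^b\le mf_0\le(1+\eta)\delta s$.

On $B$, the bound $1/w_j\le\bar\delta a_j/f_0+\theta$ and the AM–GM inequality give
$$\prod_{j<n}\frac1{w_j}\le\left(\frac{\bar\delta\bar a}{f_0}+\theta\right)^n\le q^n,\qquad\text{where }q=\frac{1+3\theta}{1+10\theta}+\theta.$$
By (9), $\mathbb E[g\mathbf 1_B]\le\bar\delta\,((1+\theta)q)^n$. For $\theta\le1/10$,
$$(1+\theta)q=\frac{1+5\theta+14\theta^2+10\theta^3}{1+10\theta}<1.$$
So a constant $n$ depending only on $\eta$ gives $\sum_{\tau\in B}\psi_i^b\pi=\mathbb E[g\mathbf 1_B]\le\eta\delta$. ∎

*Proof of Lemma 4.4.* Let $(s_i^b,B_i^b)$ be the certificates. We may assume that $\psi_i^b>0$ on $B_i^b$, so that $B_i^0$ and $B_i^1$ are disjoint. Write $P_b=P_{b^k}$ and $\gamma=e^{\epsilon_g}$. It suffices to show that
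$$\sum_\tau\min\{P_0,\gamma P_1\}\ge1-\delta_{\rm opt}(\epsilon_g)-5\sum_i\rho_i.\tag{10}$$

**Step 1: Extracting randomized response.** Fix $i$, drop it from the notation, and let $E=e^\epsilon$. Call a nonnegative pair $(U^0,U^1)$ *balanced* if $U^0\le EU^1$ and $U^1\le EU^0$.

At leaves outside $B^0\cup B^1$, set $U^b=\min\{\alpha^b,E\alpha^{1-b}\}$. On $B^b$, set $U^b=\alpha^b$ and $U^{1-b}=\alpha^b/E$. In all cases $U$ is balanced and $U^b\ge\alpha^b-\delta s^b$ for both $b$.

Extend $U$ up the tree by taking sums at nodes of $i$ and coordinatewise minima at other nodes. Both properties are preserved. Thus $U^0,U^1\ge1-\delta$ at the root.

Next we define balanced pairs $n\le U$ down the tree, starting from $(1-\delta,1-\delta)$. At nodes not owned by $i$, the children inherit $n$. At a node of $i$, the balanced pairs below $U$ form the convex hull of
$$(0,0),\qquad(U^0,U^0/E),\qquad(U^0,U^1),\qquad(U^1/E,U^1).$$
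Write $n$ as a convex combination of these points, and use the same coefficients at each child. The four points are linear in $U$, so the children's pairs sum to $n$.

If $E>1$, define
$$\sigma^z=\frac{En^z-n^{1-z}}{(E-1)(1-\delta)},\qquad z\in\{0,1\}.$$
If $E=1$, let $\sigma^z=n^0/(1-\delta)$. These are strategies, and $n^b=(1-\delta)\sum_zR_i(z\mid b)\sigma^z$.

Restore the index $i$ and let $N_b=\prod_in_i^b$. For every $z\in\{0,1\}^k$, the function $\prod_i\sigma_i^{z_i}$ is a distribution on leaves. The minimum of two sums is at least the sum of the termwise minima, so
$$\sum_\tau\min\{N_0,\gamma N_1\}\ge\prod_i(1-\delta_i)\sum_z\min\{R(z\mid0^k),\gamma R(z\mid1^k)\}=1-\delta_{\rm opt}(\epsilon_g).\tag{11}$$

**Step 2: Replacing $N_0$ by $P_0$.** Let $d_i=(n_i^0-\alpha_i^0)_+$ and $D=\sum_id_i\prod_{j\ne i}\alpha_j^0$. At leaves, $d_i\le\psi_i^1\mathbf 1_{B_i^1}$. Each term of $D$ is the positive part of a function that is additive over children. So the sum of $D$ over any cut of the tree is at most $\sum_i\rho_i$.

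Let $W=\prod_i(\alpha_i^0+d_i)\ge N_0$. At the root, $W=P_0=1$. Cut each path at the first node where $W>2P_0$, or at its leaf if there is none. We claim that $W-P_0\le2D$ at every node $v$ of this cut.

If $W=0$ at the parent of $v$, then $W(v)=0$ and the claim is clear. Otherwise $0<W\le2P_0$ at the parent. Let $i$ own the parent. The factors with $j\ne i$ do not change on the move to $v$, so $\prod_{j\ne i}(1+d_j/\alpha_j^0)\le2$ at $v$. Expanding $W-P_0$ as a telescoping sum, with factor $i$ last, proves the claim.

If $W>2P_0$ at $v$, the leaves below $v$ have total $N_0$-mass at most $W\le2(W-P_0)\le4D$. Otherwise $v$ is a leaf and $(N_0-P_0)_+\le2D$ there. Therefore
$$\sum_\tau(N_0-P_0)_+\le4\sum_i\rho_i.\tag{12}$$

**Step 3: Replacing $N_1$ by $P_1$.** At a leaf, let $\lambda_i=(1-\alpha_i^1/n_i^1)_+$, with $\lambda_i=0$ if $n_i^1=0$. Then $P_1\ge N_1\prod_i(1-\lambda_i)$, and so
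$$\min\{P_0,\gamma P_1\}\ge\min\{P_0,\gamma N_1\}-P_0\sum_i\lambda_i.$$
Outside $B_i^0$ we have $\lambda_i=0$. On $B_i^0$ we have $n_i^1\le e^{-\epsilon_i}\alpha_i^0$, and hence $\alpha_i^0\lambda_i\le\psi_i^0$. Thus $\sum_\tau P_0\lambda_i\le\rho_i$. Together with (11) and (12), this proves (10). ∎

*Proof of Theorem 1.5.* The quantity $\delta_{\rm opt}=\delta_{\rm opt}(\epsilon_g)$ is $1$-Lipschitz in each $\delta_i$. As in the proof of Theorem 1.4, we may therefore assume that all $\delta_i\ge1/\mathrm{poly}(\kappa)$.

There is nothing to prove if $(1+\eta)\delta_{\rm opt}\ge1$. Otherwise, $\prod_i(1-\delta_i)\ge1-\delta_{\rm opt}$ gives $\delta_i\le\delta_{\rm opt}$ and
$$\sum_i\delta_i\le\ln\frac1{1-\delta_{\rm opt}}\le\frac{1+\eta}\eta\,\delta_{\rm opt}.$$

Apply Lemma 4.3 with a small constant $\eta'\le\eta$, and then apply Lemma 4.4 to the system $\tilde\alpha$. Returning to the true mechanisms by Lemma 4.2, the set $A$ of accepting leaves satisfies
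$$P_{0^k}(A)-e^{\epsilon_g}P_{1^k}(A)\le\delta_{\rm opt}+6\eta'\sum_i\delta_i+\frac{1+e^{\epsilon_g}}p.$$
For $\eta'$ small and $p$ large, this is at most $(1+\eta)\delta_{\rm opt}$. The other direction is symmetric. ∎

## 5 Violations from One-Way Functions

An $(\epsilon,\delta)$-private mechanism may exceed the ratio $e^\epsilon$ by a mass of $\delta$ in each of two directions. When the mechanisms share a random coin, both allowances can be made to count in the same direction. Commitments let them generate such a coin through the analyst, as in Blum's protocol [Blu81].

*Proof of Theorem 1.6.* Let $\theta>0$ be a small constant, and set
$$k=\kappa,\quad L=\kappa^d,\quad\epsilon=\theta/k,\quad a=1-e^{-\epsilon},\quad\delta=a/L,\quad\epsilon_g=\theta^2.$$
Outside the infinite set of Fact 2.4, the mechanisms output nothing. On that set, $M_i(b)$ proceeds as follows, aborting if any message is invalid.

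1. Receive commitments to $r_1,\ldots,r_{i-1}\in\mathbb Z_L$.
2. Choose a uniform $r_i\in\mathbb Z_L$ and commit to it $k-i$ times, once for each later mechanism.
3. Receive $r_{i+1},\ldots,r_k$ in the clear. Then announce $r_i$ and open its commitments.
4. Receive and verify the openings of $r_1,\ldots,r_{i-1}$. Let $c=\sum_jr_j\bmod L$.
5. If $c=b$, output $1$ with probability $a$ and $0$ otherwise. If $c\ne b$, output $0$.

The random choices can be implemented with negligible error.

**Privacy of each mechanism.** Against any efficient analyst, $M_i$ reaches Step 5 with a given value of $c$ with probability at most $1/L+\mathrm{negl}(\kappa)$. Indeed, by statistical binding, Step 1 determines the only values $r_1,\ldots,r_{i-1}$ that can be opened, except with negligible probability. Fix the best such execution of Step 1 and take these values as advice. An analyst that achieves a given $c$ then predicts $r_i$ before it is announced. By hiding, it succeeds with probability at most $1/L+\mathrm{negl}(\kappa)$.

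Steps 1–4 do not depend on $b$. Given their outcome, the probabilities of outputting $0$ on the two inputs are within a factor $e^\epsilon$. The total probability of outputting $1$ is at most $\delta+\mathrm{negl}(\kappa)$. So $M_i$ is $(\epsilon,\delta)$-CDP.

**The optimal bound.** The privacy loss of $k$ randomized responses is a sum of independent terms $\pm\epsilon$, with total mean at most $k\epsilon^2/2$. By Hoeffding's inequality, it exceeds $\epsilon_g$ with probability at most $e^{-\theta^2k/8}$. Hence
$$1-(1-\delta)^k\le\delta_{\rm opt}(\epsilon_g)\le k\delta+e^{-\theta^2k/8},$$
which gives $\delta_{\rm opt}(\epsilon_g)=(1+o(1))\,\theta/L$.

**The attack.** The analyst relays the commitments in the order $1,\ldots,k$ and the announcements in the order $k,\ldots,1$, and then delivers the openings. All mechanisms obtain the same uniform $c$, which the analyst also learns. It accepts if $c=0$ and some mechanism outputs $1$, or if $c=1$ and all mechanisms output $0$.

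Since $(1-a)^k=e^{-\theta}$, the acceptance probabilities on inputs $0$ and $1$ are
$$p_0=\frac{2-e^{-\theta}}L,\qquad p_1=\frac{e^{-\theta}}L.$$
Therefore
$$p_0-e^{\epsilon_g}p_1=\frac{2-e^{-\theta}-e^{\theta^2-\theta}}L=\frac{2\theta-O(\theta^2)}L.$$
For small enough $\theta$, this exceeds $(2-\eta)\delta_{\rm opt}(\epsilon_g)$ by $\Omega(\kappa^{-d})$ for infinitely many $\kappa$. ∎
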